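\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\Bd}{Bd}
\DeclareMathOperator{\cl}{cl}

\title{Listing the Causal Models of Marginal and Low-Order\\ Independencies with Constant Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Textor, Idelberger and Li\'skiewicz characterized the directed acyclic graphs (DAGs) that are faithful to given pairwise marginal independencies, and listed the faithful posets with polynomial delay. We extend the characterization to conditioning sets of size at most $k$. For every fixed $k$, we then list all faithful DAGs with constant worst-case delay, using polynomial space and preprocessing time. Consecutive DAGs differ by at most three edge changes, which is best possible for $k\ge1$. For marginal independencies we obtain the same bounds for the faithful posets. For every fixed $k$, the possible ancestor relations can be listed with polynomial delay.
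\end{abstract}

\section{INTRODUCTION}

Conditional independence (CI) tests lose power as their conditioning sets grow. A cautious analyst may therefore trust only the tests that condition on at most $k$ variables. These tests usually leave many causal structures open. Before the remaining candidates can be scored or tested further, they have to be generated, and since there can be exponentially many, the relevant cost is the \emph{delay} between one candidate and the next.

Our input is a table of all pairwise CI statements of order at most $k$. A DAG is \emph{faithful} to the table if it entails these statements and no others of order at most $k$. Unlike Markov equivalent DAGs, faithful DAGs need not share a skeleton. To borrow an example from \citet{WL2020}, let $k=1$ and suppose that the only independence among $a,b,c,d$ is that of $c$ and $d$ given $a$. Then $c-a-d$ can be oriented in three ways, the edges $c\to b\gets d$ are required, and $a\to b$ may be present or absent. This gives six faithful DAGs.

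The case $k=0$ goes back to \citet{PW1994}. \citet{TIL2015} characterized all faithful DAGs in this case, gave a polynomial-delay algorithm for the faithful posets (transitive DAGs), and asked for an extension to small conditioning sets. \citet{Markham2022} connected the faithful DAGs for $k=0$ by single edge changes; see also \citet{Deligeorgaki2022}. For general $k$, \citet{WL2020} showed that the \emph{edge-maximal} faithful DAGs form a Markov equivalence class and computed this class, and \citet{Kocaoglu2023} gave a graphical test of whether two DAGs have the same table. A single Markov equivalence class can be listed with linear delay or, more slowly, with at most three edge changes between consecutive members \citep{WLBL2023}. For general $k$, these results list only the maximal faithful DAGs.

We show that for every fixed $k$, \emph{all} faithful DAGs can be listed with constant worst-case delay, each being obtained from the previous one by at most three edge changes. We begin by characterizing the faithful DAGs and proving that the deletion of a parent can be justified by certificates of size $k+2$ (Section~\ref{sec:tables}). We then set up tools for constant-delay enumeration (Section~\ref{sec:tools}). These tools reduce the delay of \citet{TIL2015} for faithful posets from polynomial to constant (Section~\ref{sec:posets}); there we also extend the polynomial bound to every fixed $k$. Together with the certificates, they give our main result, Theorem~\ref{thm:dags} (Section~\ref{sec:dags}). Some special cases follow in Section~\ref{sec:examples}.

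Several enumeration techniques that we use are classical: alternating pre- and postorder output \citep{Sekanina1960,Uno2003}, output queues \citep{Uno2003}, and charging the cost of a recursive call to the solutions below it \citep{Uno2014}. In related recent work, which we do not use, Brenner and Fink list the ideals of a fixed poset with three changes per step and constant amortized delay \citep[see][]{Cardinal2026}.

\section{PRELIMINARIES}

All graphs have nodes in a linearly ordered set $V$ of size $n$. We write $X+u$ for $X\cup\{u\}$ and $X-u$ for $X\setminus\{u\}$. The parents of $v$ in a DAG $D$ are $\pa_D(v)$, and $\An(X)$ is the set of ancestors of $X$, including $X$. A set $W$ is \emph{ancestral} if $\An(W)=W$. A \emph{poset} is a transitive DAG.

The integer $k\ge0$ is fixed, and a set is \emph{small} if it has at most $k$ elements. Constants and degrees of polynomials may depend on $k$. We use a random access machine with words of $O(\log n)$ bits. A \emph{move} adds, deletes or reverses one edge. As is usual for Gray codes, a constant-delay algorithm prints the first graph in full and then prints the moves that lead to each further graph. Printing every graph in full instead gives a delay linear in its size.

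A walk is \emph{open} given $Z$ if every occurrence of a collider on it is in $Z$ and all other occurrences of nodes, including the ends, are outside $Z$. We write $x\sim_Z y$ if there is an open walk from $x$ to $y$. For distinct $x,y\notin Z$ this is the usual $d$-connection, and $x\sim_Z x$ holds iff $x\notin Z$. If $x$, $y$ and $Z$ lie in an ancestral set $W$, the relation is the same in $D$ and in the induced subgraph $D[W]$.

A \emph{table} specifies the relation $\sim_Z$ for every small $Z$. A DAG is \emph{faithful} if its relations are those of the table. We call it \emph{maximal} if it is faithful and no proper edge supergraph is a faithful DAG. Every faithful DAG is an edge subgraph of a maximal one.

\begin{theorem}[\citealp{WL2020}]\label{thm:loci}
One can decide in polynomial time whether a table has a faithful DAG. If it does, the maximal DAGs form one Markov equivalence class, whose completed partially directed graph (CPDAG) can be computed in polynomial time.
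\end{theorem}

From now on we assume that a faithful DAG exists. An \emph{AMO} (acyclic moral orientation) of an undirected graph is an acyclic orientation without v-structures. We need the following facts \citep{AMP1997,HJY2015,WBL2021}.

\begin{proposition}\label{prop:amo}
(a) The undirected components of a CPDAG induce connected chordal graphs. The members of the class arise by choosing an AMO for each component independently.

(b) Every AMO of a connected chordal graph has exactly one source. Every ordering of a clique is the beginning of a topological order of some AMO.

(c) For a node $r$ of a connected chordal graph, the other nodes can be partitioned in polynomial time into sets $C_1,\dots,C_m$ inducing connected chordal graphs, with the following property. The AMOs with source $r$ arise by choosing an AMO for each $C_i$ independently and giving all other edges a fixed direction.
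\end{proposition}

An edge $u\to v$ is \emph{covered} if $\pa(v)=\pa(u)+u$. Reversing a covered edge preserves Markov equivalence. If $D\ne D'$ are Markov equivalent, some edge on which they differ is covered in $D$ \citep{Chickering1995}.

\section{LOW-ORDER INDEPENDENCE TABLES}\label{sec:tables}

In view of Theorem~\ref{thm:loci}, we have to understand which sets of edges can be deleted from a maximal DAG.

\subsection{Tables and Closure Operators}

\begin{definition}
For $P\subseteq V$ let
\[
\Gamma(P)=\{(x,Z): Z\text{ is small and }x\sim_Z p\text{ for some }p\in P\},
\qquad
\cl(P)=\{u\in V:\Gamma(\{u\})\subseteq\Gamma(P)\}.
\]
We write $\Gamma_W(P)$ for the set of pairs $(x,Z)\in\Gamma(P)$ with $Z+x\subseteq W$.
\end{definition}

Since $\Gamma$ preserves unions, $\cl$ is a closure operator. It depends only on the table and is computable in polynomial time. For $k=0$, the relation $u\in\cl(\{v\})$ is the inclusion of closed neighborhoods that defines the sink graph of \citet{TIL2015}.

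\begin{lemma}\label{lem:local}
Let $M$ be a faithful DAG.
\begin{enumerate}
\item[(a)] If $W$ is ancestral in $M$ and $P+u\subseteq W$, then $u\in\cl(P)$ iff $\Gamma_W(\{u\})\subseteq\Gamma_W(P)$.
\item[(b)] An edge subgraph $D$ of $M$ is faithful iff $\pa_M(v)\subseteq\cl(\pa_D(v))$ for all $v$.
\item[(c)] If $M$ is maximal, every non-descendant of $v$ in $\cl(\pa_M(v))$ is a parent of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add a sink $v$ with parent set $P$ to an arbitrary DAG on a set $W$. Inside a walk, $v$ can occur only as a collider. For $Z\subseteq W$ and $x,y\in W\setminus Z$ we therefore have
\begin{align}
x\sim_Z v&\iff x\sim_Z p\text{ for some }p\in P,\label{eq:end}\\
x\sim_{Z+v}y&\iff x\sim_Z y,\text{ or both }x\sim_Z v\text{ and }y\sim_Z v.\label{eq:cond}
\end{align}
For \eqref{eq:cond}, cut an open walk at the first and last occurrence of $v$, or conversely join two walks at $v$. Thus the table on $W+v$ determines, and is determined by, the table on $W$ together with $\Gamma_W(P)$. Induction gives the following statement.

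\begin{quote}
$(*)$ Let $D$ be an edge subgraph of any DAG $H$, and let $W_v$ be the set of predecessors of $v$ in a topological order of $H$. Then $D$ and $H$ have the same table iff $\Gamma_{W_v}(\pa_D(v))=\Gamma_{W_v}(\pa_H(v))$ for all $v$, where $\Gamma_{W_v}$ is computed in $H[W_v]$.
\end{quote}

For (a), extend $M$ by a new sink, once with parent set $P$ and once with $P+u$. Apply $(*)$ to this pair of DAGs with an order in which the predecessors of the new sink are $W$, and again with an order in which it is last. This shows that $\Gamma_W(P)=\Gamma_W(P+u)$ iff $\Gamma(P)=\Gamma(P+u)$. Part (b) follows from $(*)$ and (a). For (c), suppose that such a node $u$ is not a parent of $v$. Adding $u\to v$ creates no cycle and by $(*)$ preserves the table, contrary to maximality.
\end{proof}

\subsection{Small Certificates}

We say that $u\notin P$ is \emph{tied} to $P$ if for every small $Z\not\ni u$ there is a $p\in P$ with $u\sim_Z p$. By \eqref{eq:end}, this means that no small set $d$-separates $u$ from a new sink $s$ with parent set $P$. In the terminology of \citet{Kocaoglu2023}, $u$ and $s$ are $k$-covered.

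Fix a faithful DAG $M$. Let $G(u,P)$ be the moral graph of $M[\An(P+u)]$ extended by this sink $s$; that is, join any two parents of a common child and forget all directions. The least size of a $d$-separator of $u$ and $s$ equals the least size $\lambda(u,P)$ of a node cut between $u$ and $s$ in $G(u,P)$ \citep{Lauritzen1990,Tian1998}. Hence $u$ is tied to $P$ iff $\lambda(u,P)>k$.

\begin{lemma}\label{lem:tied}
Let $M$ be faithful and $u\notin P$.
\begin{enumerate}
\item[(a)] If $u\in\cl(P)$, then $u$ is tied to $P$ and $|P|>k$.
\item[(b)] If $u$ is tied to $P$ and $u\in\An(P)$, then $u\in\cl(P)$.
\item[(c)] If $|\pa_M(u)|>k$, then $u\in\cl(\pa_M(u))$.
\item[(d)] If $u$ is tied to $P$, it is tied to a subset of $P$ of size at most $k+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $(u,Z)\in\Gamma(\{u\})\subseteq\Gamma(P)$ for every small $Z\not\ni u$. This fails for $Z=P$, so $P$ is not small.

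(b) Let $Z$ be small, take an open walk from $x$ to $u$, and take a directed path from $u$ to $P$. If the path avoids $Z$, append it to the walk. Otherwise follow the path to its first node in $Z$, return to $u$, and append an open walk from $u$ to $P$, which exists because $u$ is tied to $P$. In both cases $(x,Z)\in\Gamma(P)$.

(c) Use Lemma~\ref{lem:local}(a) with $W=\An(\{u\})$, in which $u$ is a sink. Let $(x,Z)\in\Gamma_W(\{u\})$. If $x\ne u$, apply \eqref{eq:end}. If $x=u$, take a parent of $u$ outside $Z$.

(d) It suffices to show that for $X\subseteq P$ with $\lambda(u,X)\le k$, some $p\in P$ satisfies $\lambda(u,X+p)>\lambda(u,X)$. Put $W=\An(X+u)$. Let $Z$ be the minimum cut of $G(u,X)$ closest to $u$, and let $U$ be the component of $u$ after its removal. By the standard property of this cut, $U$ lies on the side of $u$ of every minimum cut. Choose an open walk, given $Z$, from $u$ to some $p\in P$.

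If the walk stays in $W$, omitting its colliders gives a walk in $G(u,X)$ that avoids $Z$, so $p\in U$. Otherwise it first leaves $W$ along an edge $y\to y'$, and the same argument shows $y\in U$. No descendant of $y'$ lies in $W$, and $Z\subseteq W$. The rest of the walk thus has no collider, and is a directed path from $y'$ to $p$ outside $W$. In both cases $G(u,X+p)$ contains a path from $U$ to $s$ with no inner node in $W$.

Now $G(u,X)$ is a subgraph of $G(u,X+p)$. A cut of size at most $|Z|$ in the latter would therefore be a minimum cut of the former. It would lie in $W\setminus U$ and miss the path just found, which is impossible.
\end{proof}

Membership in $\cl(P)$ has no certificates of bounded size in general. For $k=0$, a common child of many sources is in the closure of these sources but not of any proper subset of them. Maximality allows us to disregard such nodes. Call a node of a set $A$ \emph{redundant in $A$} if it has more than $k$ parents in $M$ and all of them lie in $A$.

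\begin{proposition}\label{prop:cert}
Let $M$ be maximal, let $A=\pa_M(v)$, and let $R$ consist of the nodes of $A$ that are not redundant in $A$. Then $A\subseteq\cl(R)$. Moreover, if $X\subseteq A$ and $u\in R\cap\cl(X)$, then $u\in\cl(X')$ for some $X'\subseteq X$ with $|X'|\le k+2$.
\end{proposition}

\begin{proof}
The first claim follows from Lemma~\ref{lem:tied}(c) by induction along a topological order. For the second we may assume $u\notin X$, so that $u$ is tied to $X$. If $u\in\An(X)$, take the subset given by Lemma~\ref{lem:tied}(d), add a descendant of $u$ from $X$, and apply Lemma~\ref{lem:tied}(b).

It remains to show that $u\notin\An(X)$ would make $u$ redundant. In that case the neighbors of $u$ in $G(u,X)$ are exactly its parents. They form a cut, so there are more than $k$ of them. Suppose that a parent $y$ of $u$ is outside $A$. The graph $G(y,X+u)$ has the same nodes as $G(u,X)$, and it contains $G(u,X)$ as well as the path $y-u-s$. Any cut $Z$ between $y$ and $s$ in it thus contains $u$.

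The set $Z-u+y$ separates $u$ from $s$ in $G(u,X)$. Indeed, a path avoiding it would leave $u$ through a parent $y'\ne y$. Since $y$ and $y'$ are adjacent in the moral graph, replacing $u$ by $y$ would give a path from $y$ to $s$ avoiding $Z$. Hence $|Z|\ge\lambda(u,X)>k$, and $y$ is tied to $X+u$. Lemma~\ref{lem:tied}(b) gives $y\in\cl(A)$. As $y$ is a proper ancestor of $v$, Lemma~\ref{lem:local}(c) gives $y\in A$, a contradiction. So all parents of $u$ lie in $A$.
\end{proof}

\subsection{Characterizing the Faithful DAGs}

A set $C$ is a \emph{cell} of a maximal DAG $M$ if the skeleton of $M[C]$ is connected and chordal, $M[C]$ is an AMO of it, and substituting any other AMO again gives a maximal DAG. The undirected components of the CPDAG are cells.

\begin{lemma}\label{lem:cell}
Let $C$ be a cell of $M$.
\begin{enumerate}
\item[(a)] All nodes of $C$ have the same set $Q$ of parents outside $C$. If $|Q|>k$, then $C$ is a clique.
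\item[(b)] Let $v\in C$ and $P\subsetneq A=\pa_M(v)$. Then $A\subseteq\cl(P)$ iff $|P|>k$ and, in addition, $P\cap C\neq\emptyset$ or $Q\subseteq\cl(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $b,c\in C$ be adjacent and let $a\to b$ with $a\notin C$. Both $b\to c$ and $c\to b$ occur in AMOs of $C$. All maximal DAGs have the same v-structures, so $a$ and $c$ are adjacent, and acyclicity forces $a\to c$. The first claim follows because $C$ is connected.

Now let $|Q|>k$ and let $r,c\in C$ be distinct. Orient $C$ with source $r$. Then $r$ has parent set $Q$ and is an ancestor of $c$. Lemma~\ref{lem:tied}(c) gives $r\in\cl(Q)$, so $r$ is a parent of $c$ by Lemma~\ref{lem:local}(c).

(b) Necessity follows from Lemma~\ref{lem:tied}(a) and $Q\subseteq A$. For sufficiency, recall that $\cl$ depends only on the table, so we may reorient $C$ freely. The set $K=A\cap C$ is a clique.

Suppose that $x\in P\cap C$. Take an AMO whose order starts with $K$, with $x$ last among $K$. Then $x$ has parent set $A-x$. Let $b\in A\setminus P$ and let $Z\not\ni b$ be small. If $x\notin Z$, the walk $b\to x$ is open. Otherwise $b\to x\gets p$ is open for any $p\in P\setminus Z$, and such a $p$ exists as $|P|>k$. Thus $b$ is tied to $P$, and $b\in\cl(P)$ by Lemma~\ref{lem:tied}(b).

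Suppose instead that $P\subseteq Q\subseteq\cl(P)$. Then $|Q|>k$. Every $x\in K$ is the source of some AMO, so $x\in\cl(Q)\subseteq\cl(P)$ by Lemma~\ref{lem:tied}(c).
\end{proof}

Lemmas~\ref{lem:local}(b) and~\ref{lem:cell}(b) give the following extension of Proposition~5.1 of \citet{TIL2015}.

\begin{theorem}\label{thm:char}
Let $C_v$ be the undirected component of $v$ in the CPDAG of Theorem~\ref{thm:loci}, and let $Q_v$ be the set of nodes with a directed edge into $v$. A DAG $D$ is faithful iff it is an edge subgraph of a member $M$ of the class such that every node $v$ satisfies one of the following:
\begin{enumerate}
\item[(1)] $\pa_D(v)=\pa_M(v)$;
\item[(2)] $|\pa_D(v)|>k$ and $\pa_D(v)\cap C_v\ne\emptyset$;
\item[(3)] $|\pa_D(v)|>k$ and $Q_v\subseteq\cl(\pa_D(v))$.
\end{enumerate}
\end{theorem}

\section{TRAVERSABLE FAMILIES}\label{sec:tools}

In this section a \emph{family} is a nonempty collection of sets of directed edges on $V$, given by a description of polynomial size. All bounds are understood to be uniform over the families in question.

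\begin{definition}
A family is \emph{traversable} if for every given member $\rho$ there is a tree on all members, rooted at $\rho$, in which neighbors differ by one move, and for which the following tasks can be performed in polynomial space after polynomial preprocessing.
\begin{enumerate}
\item[(T1)] Compute the path from $\rho$ to a given member in polynomial time.
\item[(T2)] Generate a depth-first tour of the tree, repeated as often as desired, in constant time per step. Each step reports its move, whether it leads down or up, and whether it ends a tour.
\end{enumerate}
\end{definition}

The first lemma is the classical alternating traversal \citep{Sekanina1960,Uno2003}.

\begin{lemma}\label{lem:gray}
Given one member of a traversable family, all members can be listed once each, with constant delay and at most three moves between consecutive members, in polynomial space and after polynomial preprocessing.
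\end{lemma}

\begin{proof}
Output members of even depth on their first visit and members of odd depth on their last visit. Whenever the tour leaves a member of even depth, an output occurs within two steps. After an output of odd depth, one step leads to even depth.
\end{proof}

\subsection{Products and Unions}

A \emph{link} between two disjoint families is a pair of members, one from each, that differ by one move.

\begin{lemma}\label{lem:combine}
Let $\cF_1,\dots,\cF_m$ be polynomially many traversable families.
\begin{enumerate}
\item[(a)] If the heads of their edges lie in given disjoint node sets, then their \emph{product} $\{E_1\cup\dots\cup E_m:E_i\in\cF_i\}$ is traversable.
\item[(b)] If they are disjoint, are joined into a tree by $m-1$ given links, and the family containing a given member can be found in polynomial time, then their union is traversable.
\end{enumerate}
\end{lemma}

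\begin{proof}
(a) Disregard factors with one member, and root the others at the components of $\rho$. Define the parent of a member by moving its last non-root component one step up. This gives (T1). For (T2), let $\textsc{Tour}(i)$ run one tour of each of $\cF_i,\dots,\cF_m$ in turn, and call $\textsc{Tour}(j+1)$ after each downward step in $\cF_j$. Then $\textsc{Tour}(1)$ is a depth-first tour of the product. Every call with $i\le m$ begins with a step, and every return to a caller is followed by a step. The overhead per step is therefore constant.

(b) Root the family containing $\rho$ at $\rho$, and every other family at its end of the link that leads towards $\rho$. The trees and links together form a tree satisfying (T1). In each family, precompute the subtree formed by the paths from its root to the ends of its other links. Store the children of each node of this subtree in an array indexed by moves. During a tour we can track our position in the stored subtree in constant time per step, using a depth counter while we are outside it. On first reaching the end of such a link, we cross it, tour the other family recursively, and cross back.
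\end{proof}

\subsection{Recursive Splitting}

The next lemma allows a recursion to spend polynomial time in the size of each subproblem, provided that every subproblem has exponentially many solutions.

Suppose that a family $\cF$ is partitioned recursively into subfamilies called \emph{cases}, starting with $\cF$ itself. Each case $\cX$ has a description, an integer \emph{size} $N(\cX)\ge0$, and a list of at most $N(\cX)$ possible edges, its \emph{variables}, outside of which all its members agree. A member of a case is stored by its restriction to the variables. In particular, a case of size $0$ has a single member.

\begin{lemma}\label{lem:split}
Suppose that $N(\cF)$ is polynomial, that the description of $\cF$ can be computed in polynomial time, and that the following hold for constants $\delta,\gamma>0$.
\begin{enumerate}
\item[(S1)] Every case $\cX$ has at least $2^{\delta N(\cX)}$ members.
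\item[(S2)] A case $\cX$ of positive size is partitioned into subcases of smaller size, whose variables are among those of $\cX$, and which are joined into a tree by links. In time $O(N(\cX)^\gamma)$ we can compute the descriptions of the subcases and the links, and find the subcase containing a given member.
\item[(S3)] The tree $T$ on $\cF$ formed by the links of all cases has polynomial diameter.
\end{enumerate}
Then $\cF$ is traversable.
\end{lemma}

\begin{proof}
Let $\Delta$ be the diameter of $T$. To find the path between two members of a case, find the path between their subcases and recurse within each subcase on it. The calls at one level of this recursion handle disjoint parts of the final path. There are thus at most $(\Delta+1)(N(\cF)+1)$ calls, which proves (T1).

For (T2) we define a procedure $\textsc{Explore}(\cX,\rho,L)$, where $\rho\in\cX$ is the current member and $L$ is a list of \emph{tasks}. A task consists of a member of $\cX$, called its \emph{anchor}, a link leaving the anchor, and a pointer to the arguments of another call. To execute it, we emit the move of the link, make that call, and emit the inverse move. If $N(\cX)=0$, the procedure executes all tasks in $L$. Otherwise it does the following.
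\begin{enumerate}
\item Compute the tree of subcases and root it at the subcase $\cX_0$ containing $\rho$.
\item For each other subcase $\cX_i$, create a task that crosses the link from the parent subcase to its end $\rho_i\in\cX_i$ and calls $\textsc{Explore}(\cX_i,\rho_i,L_i)$.
\item Put each new task and each task of $L$ into the list $L_j$ of the subcase $\cX_j$ containing its anchor.
\item Call $\textsc{Explore}(\cX_0,\rho,L_0)$.
\end{enumerate}
By induction on the size, a call performs a depth-first tour of $T[\cX]$ from $\rho$ and executes every task of $L$ once, at its anchor. We repeat $\textsc{Explore}(\cF,\rho,\emptyset)$ indefinitely, assuming $|\cF|>1$. In each tour every case receives exactly one call. At most $N(\cF)+1$ nested calls share a current member, so at most $(\Delta+1)(N(\cF)+1)$ calls are active at any time. All existing tasks were created by active calls. The space is therefore polynomial.

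Charge to the call on $\cX$ the work of splitting $\cX$ and all later handling of the tasks it creates. Each of these tasks is passed down through at most $N(\cX)$ smaller cases. The charge is thus $O((N(\cX)+1)^{\gamma'})$ for a constant $\gamma'$, and all this work is done while the call is active. Spread the charge evenly over the members of $\cX$. The cases containing a given member have distinct sizes, so by (S1) that member receives, per tour,
\[
O\Big(\sum_{N\ge0}(N+1)^{\gamma'}2^{-\delta N}\Big)=O(1).
\]
Consider any interval of the computation in which $w$ steps are emitted. A call lying entirely within the interval visits all members of its case during the interval, so these calls cost $O(w+1)$ in total. Every other call that contributes work is active at one end of the interval. There are polynomially many of them, each with a polynomial charge. The interval hence has length at most $aw+p$, for a constant $a\ge1$ and a polynomial $p=p(n)$.

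Finally, fill a queue with $p+3$ steps during preprocessing. For each requested step, run the procedure for $a$ time units, pausing if the queue is full, and then remove one step from the queue. If the queue was last full $t$ requests ago, the procedure has since run for at least $a(t-1)$ time units and has supplied at least $t-1-p$ steps. So the queue never runs empty.
\end{proof}

We will verify (S3) by a \emph{potential argument}. Suppose that every case has a distinguished member, its \emph{base}. When a case is split, one subcase inherits the base, and every other subcase is linked at its own base to a member of smaller potential. Here the potential is a nonnegative, polynomially bounded integer. For any member other than the base of $\cF$, consider the largest case of which it is the base. The link at that base leads to a member of smaller potential. Every member is therefore within polynomial distance of the base of $\cF$.

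\section{LISTING FAITHFUL POSETS}\label{sec:posets}

For $k=0$ the table is a marginal independence graph $\cU$, in which dependent nodes are adjacent. Let $\Bd(v)$ be the closed neighborhood of $v$ in $\cU$. If $\Bd(v)$ is a clique, then $v$ is \emph{simplicial} and $\Bd(v)$ is a \emph{simplex}. A simplicial node lies in exactly one simplex. We use the following description.

\begin{theorem}[\citealp{TIL2015}, Theorem~5.3]\label{thm:til}
For $k=0$, the faithful posets are obtained as follows. Choose a set $I$ of sources containing one simplicial node from each simplex. Choose a poset on $V\setminus I$ whose edges $u\to v$ all satisfy $\Bd(u)\subseteq\Bd(v)$. Add the edges from each $i\in I$ to all its neighbors in $\cU$.
\end{theorem}

\subsection{Posets Contained in a Preorder}

We first treat the second of these choices, in a form that is stable under recursion.

\begin{definition}
A \emph{frame} consists of a preorder $\preceq$ on a set $W$ and an irreflexive relation $F\subseteq{\preceq}$ such that $a\preceq b\mathrel{F}c\preceq d$ implies $a\mathrel{F}d$. Its \emph{members} are the posets $\cP$ with $F\subseteq\cP\subseteq{\preceq}$. A pair $(y,z)\notin F$ with $y\ne z$ and $y\preceq z$ is \emph{free}.
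\end{definition}

\begin{lemma}\label{lem:many}
In a frame with $m$ free pairs, $F$ is a member, and there are at least $2^{m/4}$ members.
\end{lemma}

\begin{proof}
A random bipartition shows that some partition of $W$ has at least $m/4$ free pairs leading from its first part to its second. Add any subset of these to $F$. Of two consecutive edges in the result, at least one is in $F$, so their composition is in $F$. The result is thus transitive and irreflexive.
\end{proof}

Fix a \emph{pivot} $x\in W$. A member of the frame assigns to each $y\ne x$ a label $\ell(y)$, which is $1$ if $x\to y$, is $-1$ if $y\to x$, and is $0$ otherwise. If $x\mathrel{F}y$ or $y\mathrel{F}x$, the label is forced, and we call only that label \emph{admissible}. Otherwise the admissible labels are $0$, also $1$ if $x\preceq y$, and also $-1$ if $y\preceq x$.

\begin{lemma}\label{lem:pivot}
For any choice $\ell$ of admissible labels, the relations
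\[
y\preceq_\ell z\iff y\preceq z\text{ and }\ell(y)\le\ell(z),
\qquad
y\mathrel{F_\ell}z\iff y\mathrel{F}z\text{ or }\ell(z)-\ell(y)=2
\]
form a frame on $W-x$. Deleting $x$ maps the members with labels $\ell$ bijectively onto the members of this frame.
\end{lemma}

\begin{proof}
Let $y\mathrel{F}z$. If $\ell(y)=1$, then $x\preceq y\mathrel{F}z$, so $\ell(z)=1$ is forced. Symmetrically, $\ell(z)=-1$ forces $\ell(y)=-1$. Hence $y\preceq_\ell z$. If $\ell(z)-\ell(y)=2$, then $y\preceq x\preceq z$, and again $y\preceq_\ell z$. The remaining frame condition holds for $F$ by assumption, and for the new pairs because labels are monotone along $\preceq_\ell$.

Transitivity on triples containing $x$ says precisely that labels do not decrease along edges in $W-x$, and that every node labelled $-1$ has an edge to every node labelled $1$. This gives the bijection.
\end{proof}

\begin{proposition}\label{prop:frame}
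The members of a frame have a recursive partition satisfying (S1)--(S3). Its initial variables are the free pairs, and the size of each case is its number of variables.
\end{proposition}

\begin{proof}
A case is given by a frame, a pivot $x$, and admissible labels for some nodes, including all nodes whose label is forced. The edges at earlier pivots are fixed. There are two kinds of variables:
\begin{itemize}
\item the free pairs joining $x$ with an unlabelled node;
\item the free pairs $(y,z)$ in $W-x$, except those for which both nodes are labelled and $\ell(z)-\ell(y)\notin\{0,1\}$.
\end{itemize}
We split on the label of one unlabelled node, which removes at least one variable. Once all nodes are labelled, the variables are the free pairs of the frame in Lemma~\ref{lem:pivot}. If there are any, we pass to that frame and choose a new pivot that occurs in a free pair. The other node of this pair is then unlabelled.

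\emph{Condition (S1).} Suppose that there are $j$ unlabelled nodes and $m$ variables of the second kind. The labels have at least $2^j$ completions, each with at least one member. We claim that each variable $(y,z)$ of the second kind remains free under some completion. If both nodes are labelled, this is clear. If neither is, give both the label $0$. If only $y$ is labelled, give $z$ the label $0$ when $\ell(y)\le0$ and the label $1$ when $\ell(y)=1$; the latter is admissible since $x\preceq y\preceq z$. The remaining case is symmetric.

A uniformly random completion therefore keeps $(y,z)$ free with probability at least $1/9$. By Lemma~\ref{lem:many}, some completion has at least $2^{m/36}$ members. Hence $N(\cX)\le2j+m\le38\log_2|\cX|$.

\emph{Links and (S3).} The base $B$ of a case is its member that contains no variable. It is obtained by completing the labels with zeros and taking $F_\ell$. When we split on $y$, the subcase $\ell(y)=0$ inherits $B$. The subcase $\ell(y)=1$, if it exists, has base
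\[
B'=B\cup\{x\to y\}\cup\{w\to y:\ell(w)=-1\}.
\]
There is no path $x\to z\to y$ in $B'$. Such a path would have $\ell(z)=1$ and $z\mathrel{F}y$, so the label of $y$ would have been forced. Deleting $x\to y$ from $B'$ thus leaves a poset, which belongs to the subcase $\ell(y)=0$. This is our link. The label $-1$ is treated symmetrically. The potential argument applies with the number of edges as potential.

\emph{Condition (S2).} We store $\preceq$, $F$ and the labels only on the pivot and the nodes that occur in variables. These are at most $2N(\cX)+1$ nodes. The subcases, the frame of Lemma~\ref{lem:pivot} on these nodes, and the links restricted to the variables are all computed from this information in time polynomial in $N(\cX)$. The subcase of a member is read off from the variables joining $x$ and $y$.
\end{proof}

\subsection{Marginal Independencies}

\begin{theorem}\label{thm:posets}
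The posets faithful to a marginal independence graph can be listed once each with constant worst-case delay, in polynomial space and after polynomial preprocessing. Consecutive posets differ by at most three moves.
\end{theorem}

\begin{proof}
Let $u\preceq v$ mean $\Bd(u)\subseteq\Bd(v)$. The simplicial nodes of a simplex form a minimal equivalence class of this preorder, and Theorem~\ref{thm:til} chooses one source from each such class. In classes with one node, choose it at the outset. Split on the choices in the other classes, one class at a time. When $I$ is complete, continue with Proposition~\ref{prop:frame} on $V\setminus I$ with $F=\emptyset$.

Before $I$ is complete, the variables are the pairs $u\preceq v$ of distinct nodes that contain no chosen source, and $N$ is their number. Each choice decreases $N$. Suppose that $g$ classes remain, so the case has at least $2^g$ members, and choose their sources uniformly at random. At most $2g$ variables lie inside remaining classes with two nodes. Every other variable avoids the new sources with probability at least $1/3$: either it lies inside a remaining class with at least three nodes, or only its tail can be chosen. By Lemma~\ref{lem:many}, the case has at least $2^{(N-2g)/12}$ members. Thus $N\le14\log_2|\cX|$, which is (S1).

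To link the subcases, let $a$ be the first node of the current class and let $b$ be another. Choose $a$ and the first node of every later class as sources. On $V\setminus I$ take only the edges $b\to w$ with $w\in\Bd(b)\setminus\{a,b\}$. This gives a faithful poset. Reversing $a\to b$ exchanges the roles of $a$ and $b$, so we have a link to the subcase with source $b$. The subcase of a member is identified by the node that is a parent of all others in the class. All this uses only the remaining classes and the preorder on nodes occurring in variables, so (S2) holds.

For (S3), contract the members with the same $I$ to a point. The potential argument applies to the contracted tree, the potential being the number of classes whose source is not their first node. Each contracted part has polynomial diameter by Proposition~\ref{prop:frame}, so the whole tree does too. Lemmas~\ref{lem:split} and~\ref{lem:gray} complete the proof.
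\end{proof}

\subsection{Ancestor Relations at Higher Orders}

For $k\ge1$, the transitive closure $\cP(D)$ of a faithful DAG $D$ need not be faithful. The natural counterparts of the faithful posets are then the \emph{ancestor relations} $\cP(D)$ of faithful DAGs. For $k=0$ the two notions agree.

\begin{theorem}\label{thm:ancestor}
For every fixed $k$, the distinct ancestor relations of the faithful DAGs can be listed with polynomial delay in polynomial space.
\end{theorem}

\begin{proof}
For a faithful DAG $D$, let $D^+$ consist of the edges of $\cP(D)$ whose ends are adjacent in the common skeleton of the maximal DAGs. If $M\supseteq D$ is maximal, then $D\subseteq D^+\subseteq M$. Thus $D^+$ is faithful by Lemma~\ref{lem:local}(b), and $\cP(D^+)=\cP(D)$. Call a faithful DAG \emph{saturated} if $D=D^+$. The ancestor relations correspond bijectively to the saturated DAGs, which can be recognized in polynomial time and include all maximal DAGs.

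Let $D\subsetneq M$ be saturated, with $M$ maximal. Add an edge $e\in M\setminus D$ whose ends are farthest apart in a topological order of $M$. The result is faithful. It is also saturated, because any other edge of $M\setminus D$ implied by a directed path through $e$ would have its ends farther apart.

Fix a maximal DAG $M_0$. As the parent of a non-maximal saturated DAG, take the lexicographically first saturated DAG obtained by adding one edge. As the parent of a maximal $M\ne M_0$, take the result of reversing the first covered edge on which $M$ differs from $M_0$. This defines a tree of depth at most $n^2$ rooted at $M_0$. Parents are computable in polynomial time, and children are found by trying all moves. Reverse search \citep{AF1996} gives the claim.
\end{proof}

\section{LISTING FAITHFUL DAGS}\label{sec:dags}

We continue with arbitrary fixed $k$. We first list the possible parent sets of one node, then the possible edges into a cell, and finally whole DAGs.

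\subsection{Parent Sets}

\begin{definition}
A \emph{bounded system} $(A,\sigma,R)$ consists of a closure operator $\sigma$ on a finite set $A$ and a set $R\subseteq A$ with $\sigma(R)=A$, such that $u\in R\cap\sigma(X)$ implies $u\in\sigma(X')$ for some $X'\subseteq X$ of size at most $d=k+2$. A \emph{guard} of $u\in R$ is a set $X\subseteq A-u$ with $|X|\le d$ and $u\in\sigma(X)$. The system is described by $A$, $R$ and the lists of all guards. Its \emph{solutions} are the sets $P\subseteq A$ with $\sigma(P)=A$.
\end{definition}

The description has size polynomial in $|A|$. By Proposition~\ref{prop:cert}, a parent set $A=\pa_M(v)$ of a maximal DAG carries a bounded system with $\sigma(X)=\cl(X)\cap A$. We identify each $u\in A$ with the edge $u\to v$.

\begin{proposition}\label{prop:system}
The solutions of a bounded system on a set $A$ of edges have a recursive partition satisfying (S1)--(S3), with variables in $A$ and initial size at most $|A|$.
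\end{proposition}

\begin{proof}
We use two operations, each of which produces a bounded system with ground set $A-x$ and distinguished subset $R-x$.

\emph{Keeping} $x$ gives the operator $X\mapsto\sigma(X+x)-x$. Its solutions correspond to the old solutions that contain $x$. A set $X$ of size at most $d$ is a new guard of $u\notin X$ iff $X+x$ contains an old one.

\emph{Dropping} $x$ is allowed when $x\in\sigma(R-x)$, and gives the operator $X\mapsto\sigma(X)-x$. Since $\sigma(R-x)=A$, its solutions are the old solutions that avoid $x$. Its guards are the old guards that avoid $x$.

An element of $R$ without a guard belongs to every solution. We keep such elements until none is left, and call the result \emph{reduced}. The cases are reduced systems, with variables $A$ and size $|A|$.

For (S1), all supersets of $R$ are solutions, so there are at least $2^{|A\setminus R|}$. Next, choose one guard for every $u\in R$, and join $u$ to the elements of this guard that lie in $R$. Every subgraph of the resulting graph has average degree at most $2d$. It is thus $(2d+1)$-colorable and has an independent set $B$ with $|B|\ge|R|/(2d+1)$. Every element of $B$ has a guard in $A\setminus B$, so all $2^{|B|}$ supersets of $A\setminus B$ are solutions. Together these bounds give $|A|\le(2d+2)\log_2|\cX|$.

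To split a case, choose $x\in A\setminus R$ if possible, and any $x\in A$ otherwise. In both situations $x\in\sigma(R-x)$; in the second this holds because $x$ has a guard and $R=A$. The two subcases are obtained by keeping or dropping $x$ and then reducing. They are linked by the solutions $A$ and $A-x$. This proves (S2). For (S3), take $A$ as the base and the number of missing edges as the potential.
\end{proof}

\subsection{Cells}

Let $C$ be a cell with outside parents $Q$. A set $E$ of edges with heads in $C$ \emph{fits} an AMO $O$ of $C$ if
\[
\pa_E(v)\subseteq Q\cup\pa_O(v)\subseteq\cl(\pa_E(v))\qquad\text{for all }v\in C.
\]
Let $\cF(Q,C)$ be the family of sets that fit some AMO of $C$. It contains the \emph{full set} of each AMO $O$, which consists of $O$ and all edges from $Q$ to $C$. One edge set may fit several AMOs, and we must avoid listing it more than once.

\begin{lemma}\label{lem:clique}
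If $|Q|>k$, then $\cF(Q,C)$ is traversable.
\end{lemma}

\begin{proof}
Put $q=|Q|$ and $c=|C|$. For $c=1$, apply Proposition~\ref{prop:system} and Lemma~\ref{lem:split}. Let $c\ge2$. By Lemma~\ref{lem:cell}, $C$ is a clique, and $\cF(Q,C)$ consists of the acyclic sets $E$ of edges from $Q\cup C$ into $C$ in which every $v\in C$ has more than $k$ parents and has a parent in $C$ or satisfies $Q\subseteq\cl(\pa_E(v))$. Such a set fits the AMO of each topological order of $E[C]$. For an ordering $\pi=(v_1,\dots,v_c)$ of $C$, let $\cF_\pi$ consist of the members for which $\pi$ is the lexicographically first topological order. These families partition $\cF(Q,C)$.

\emph{Each $\cF_\pi$ is the solution set of a bounded system.} The lexicographically first order always takes the smallest available node. Hence a topological order $\pi$ is the first one iff the following holds for each $i$: if some earlier node is larger than $v_i$, and $v_j$ is the last such node, then $v_i$ has a parent in $J_i=\{v_j,\dots,v_{i-1}\}$. So $\cF_\pi$ is a product of families of parent sets $P_i\subseteq A_i=Q\cup\{v_1,\dots,v_{i-1}\}$.

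If no earlier node is larger than $v_i$, the condition is $A_i\subseteq\cl(P_i)$, and Proposition~\ref{prop:cert} supplies a bounded system. Its set $R$ is the set of nodes that are not redundant in $Q$. Indeed, all nodes of $A_i\cap C$ are redundant in $A_i$, and no node of $Q$ has a parent in $C$.

Otherwise the condition is that $|P_i|>k$ and $P_i\cap J_i\ne\emptyset$. Put $\sigma(X)=A_i$ if $X$ satisfies this condition, put $\sigma(X)=X$ if not, and let $R=A_i$. Every set satisfying the condition has a subset of size $k+1$ that satisfies it, so this is again a bounded system. The disjoint union of the $c$ systems, with the closure taken componentwise, has solution set $\cF_\pi$.

\emph{Splitting on $\pi$.} For a sequence $\tau$ of at most $c-2$ distinct nodes of $C$, take as a case the union of the $\cF_\pi$ with prefix $\tau$. Its variables are all possible edges from $Q\cup C$ into $C$, and its size is $c(q+c)+c-|\tau|$. We split on the next node. When $\pi$ is determined, we continue with Proposition~\ref{prop:system}, at a size below $c(q+c)$.

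A prefix case is described by $\tau$, the nodes that are not redundant in $Q$, and all statements $u\in\cl(X)$ with $X+u\subseteq Q\cup C$ and $|X|\le k+2$. From this we can construct the systems above, and find the subcase of a member, in time polynomial in $q+c$.

For (S1), fix $\pi$. Give $v_1$ the parent set $Q$. For $i\ge2$, give $v_i$ the parent $v_{i-1}$, a fixed choice of $k$ parents in $Q$, and any further parents in $A_i$. All these choices lie in $\cF_\pi$, so
\[
\log_2|\cF_\pi|\ \ge\ \sum_{i=2}^c(q-k+i-2)\ =\ (c-1)\Big(q-k+\frac{c-2}{2}\Big).
\]
Since $q>k$ and $c\ge2$, the last factor is at least $\max\{q/(k+1),\,c/2\}$. The bound is therefore $\Omega(c(q+c))$, as required.

Finally, let the base of a prefix case be the full set of the order that continues $\tau$ increasingly. Let $a$ be the smallest remaining node and $x$ another one. The base of the subcase $\tau x$ belongs to an order $(\tau,x,a,\dots)$. Reversing $x\to a$ links it to a member of the subcase $\tau a$, whose order has one inversion fewer. This completes (S2). For (S3), give a member of $\cF_\pi$ as potential the number of inversions of $\pi$ plus the number of edges missing from the full set. Lemma~\ref{lem:split} now applies.
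\end{proof}

\begin{lemma}\label{lem:allcells}
For every cell $C$ with outside parents $Q$, the family $\cF(Q,C)$ is traversable.
\end{lemma}

\begin{proof}
We use downward induction on $|Q|$, starting from Lemma~\ref{lem:clique}. Let $|Q|\le k$, and let $\cF_r$ consist of the sets that fit an AMO with source $r$. By Lemma~\ref{lem:tied}(a), every small set equals its closure. In a member of $\cF_r$, the node $r$ therefore has parent set exactly $Q$. Every other node has a parent in $C$, since otherwise the closure of its parent set would lie in $Q$. Hence the families $\cF_r$ are disjoint, and $r$ can be read off from a member.

Let $C_1,\dots,C_m$ be the sets of Proposition~\ref{prop:amo}(c). They are cells of the maximal DAGs obtained by orienting $C$ with source $r$. By Lemma~\ref{lem:cell}(a), $C_i$ has a common set $Q_i\supseteq Q$ of outside parents. The inclusion is strict, since otherwise a source of $C_i$ would be a second source of $C$. The $C_i$ are oriented independently, so $\cF_r$ is the product of the families $\cF(Q_i,C_i)$ and the fixed edges from $Q$ to $r$. It is traversable by induction and Lemma~\ref{lem:combine}(a).

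For adjacent $r,r'\in C$, take an AMO whose order starts with $r,r'$. The edge $r\to r'$ is covered, and reversing it gives an AMO with source $r'$. The two full sets form a link between $\cF_r$ and $\cF_{r'}$. Choose such links along a spanning tree of $C$ and apply Lemma~\ref{lem:combine}(b).

The induction has at most $k+1$ levels, and each level replaces a cell by at most $n^2$ cells. Thus only polynomially many families are involved, and Lemma~\ref{lem:combine} is nested to constant depth. The polynomial and constant bounds are preserved.
\end{proof}

\subsection{All Faithful DAGs}

\begin{theorem}\label{thm:dags}
For every fixed $k\ge0$, the DAGs faithful to a table of pairwise independencies of order at most $k$ can be listed once each with constant worst-case delay, in polynomial space and after polynomial preprocessing. Consecutive DAGs differ by at most three moves.
\end{theorem}

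\begin{proof}
Use Theorem~\ref{thm:loci} to compute the CPDAG and one maximal DAG, or to report that there is no faithful DAG. By Proposition~\ref{prop:amo}(a) and Lemma~\ref{lem:local}(b), the family of faithful DAGs is the product of the families $\cF(Q,C)$ over the undirected components $C$ of the CPDAG. Apply Lemmas~\ref{lem:allcells}, \ref{lem:combine}(a) and~\ref{lem:gray}.
\end{proof}

\section{EXAMPLE APPLICATIONS}\label{sec:examples}

\subsection{Markov Equivalence Classes}

\citet{WLBL2023} list a Markov equivalence class with three reversals per step and delay $O(m^2)$, where $m$ is the number of edges, and they ask whether this delay can be reduced. For bounded in-degree we obtain the following answer.

\begin{corollary}\label{cor:mec}
If $D$ has in-degree at most $k$, the DAGs faithful to its table are exactly those Markov equivalent to $D$. For fixed $k$, they can be listed with constant delay and at most three reversals per step.
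\end{corollary}

\begin{proof}
Two nonadjacent nodes of $D$ are $d$-separated by the parents of one of them, so $D$ is maximal. Reversing a covered edge exchanges the in-degrees of its ends. Hence all maximal DAGs have in-degree at most $k$, and Theorem~\ref{thm:char} permits no deletions.
\end{proof}

The same authors exhibit a tree whose AMOs cannot be listed with two changes per step. These AMOs have in-degree at most one. By Corollary~\ref{cor:mec}, the number three in Theorem~\ref{thm:dags} is therefore optimal for every $k\ge1$.

\subsection{Tables without Independencies}

If no test finds an independence, the CPDAG is complete and undirected. Theorem~\ref{thm:char} then takes a simple form.

\begin{corollary}
A DAG entails no pairwise independence of order at most $k$ iff it has a topological order in which, for every $i$, the $i$-th node has at least $\min\{i-1,k+1\}$ parents.
\end{corollary}

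For $k=0$, this case contains the classical problem of generating all labelled posets. Applying Proposition~\ref{prop:frame} with ${\preceq}=V\times V$ and $F=\emptyset$ lists them with constant delay, changing at most three pairs of the order relation at each step.

\section{DISCUSSION}

When conditioning sets have bounded size, the faithful DAGs can be generated at constant cost per model, even though they have many different skeletons. Two structural facts make this possible. The admissible parent sets of a node are governed by certificates of size $k+2$, so a subproblem can be stored and split without consulting the whole table. Also, choosing sources reduces every undirected component to cliques after at most $k+1$ rounds.

Our bounds are asymptotic. The constant in the delay grows with $k$, and we have neither optimized it nor implemented the algorithms. Two questions remain open here. The first is whether the delay can be bounded independently of $k$, which would include arbitrary Markov equivalence classes. The second concerns ancestor relations for $k\ge1$, where we have proved polynomial delay but not constant delay.

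\end{document}
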